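\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\meas}{meas}

\title{Generic smoothness and saddle avoidance for periodically modulated Newton-like dynamics without the Kurdyka--\L{}ojasiewicz property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} This paper studies the system
\begin{equation*}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+P(t)\big(v(t)+\nabla\psi(x(t))-a\big)=0,
\end{array}\right.\end{equation*}
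attached to the minimization of $\phi+\psi-\langle a,\cdot\rangle$ over $\R^n$. Here $\phi$ is any proper, convex and lower semicontinuous function, $\psi$ is any function with Lipschitz gradient, and $\lambda>0$. The gain $P$ is a trigonometric polynomial of degree at most $3n+2$ with symmetric matrix values, which has mean $I$ and stays close to $I$. We assume no Kurdyka--\L{}ojasiewicz inequality, no definability and no active manifold. For almost every $a$ and every such gain, bounded trajectories converge exponentially to critical points. Our main result is that, for almost every $a$ and almost every gain, the flow in the variable $\lambda x+v$ consists of $C^1$ diffeomorphisms, although its vector field is only Lipschitz. For these $a$ and $P$, bounded trajectories converge to strong local minimizers, unless they start on a countable union of $C^1$ submanifolds of positive codimension. For the unmodulated system $P=I$, smoothness can fail for an open set of vectors $a$. In that case we prove saddle avoidance for almost all $a$ and initial values when $n\le2$, and leave $n\ge3$ open.

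\section{Introduction and preliminaries}\label{sec1}

Attouch and Svaiter \cite{AS} proposed the system
\begin{equation*}\left\{\begin{array}{l}
v(t)\in T(x(t))\\
\lambda(t)\dot x(t)+\dot v(t)+v(t)=0
\end{array}\right.\end{equation*}
as a well-posed substitute for the Newton flow of a maximally monotone operator $T$. Abbas, Attouch and Svaiter \cite{AAS} (see also \cite{AA}) adapted it to the composite problem
\begin{equation}\label{opt}\inf_{x\in\R^n}\{\phi(x)+\psi(x)\},\end{equation}
with $\phi$ convex and $\psi$ convex and smooth, in the form
\begin{equation}\label{old}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda(t)\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0.
\end{array}\right.\end{equation}
Bo\c t and Csetnek \cite{BC} allowed $\psi$ to be nonconvex. For constant $\lambda$ and an objective bounded from below, they showed that cluster points of $x$ are critical. They obtained convergence of bounded trajectories when $\phi$ has a Lipschitz gradient and $\phi+\psi$ has the Kurdyka--\L{}ojasiewicz (KL) property. The vector field behind \eqref{old} is Robinson's normal map \cite{Rob}. For algorithms built on this map, convergence with nonsmooth $\phi$ is known under KL or definability assumptions \cite{OM,QJM}.

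A critical point need not solve \eqref{opt} even locally. For $C^2$ objectives, saddles are excluded by means of the stable manifold theorem \cite{Lee}. Davis and Drusvyatskiy \cite{DD} extended this argument to proximal methods, whose iteration maps are $C^1$ near a critical point lying on an \emph{active manifold}. For semialgebraic problems such manifolds exist after almost every linear perturbation \cite{DIL}. Active manifolds also underlie the results on stochastic subgradient methods in \cite{BHS,DDJ} and the recent theorem of Qiu, Ma, Milzarek and Zhang \cite{QMMZ} on a normal map method.

The hypotheses under which \eqref{old} is well posed provide no such structure. Every weakly convex function is of the form $\phi+\psi$. Such a function may be $C^1$ and nowhere $C^2$, and then no linear perturbation produces an active manifold. Rademacher's theorem does give a derivative of the vector field at a generic equilibrium. However, stable manifold theorems need the nonlinear remainder to have a small \emph{Lipschitz constant} (see \cite{PdM} and, for a recent nonautonomous version, \cite{MB}). A derivative at one point is not enough, as Remark \ref{cusp} shows.

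Our purpose is to obtain generic convergence to local minimizers for every convex $\phi$ and every $\psi$ with Lipschitz gradient. We perturb the objective by a linear term $-\langle a,\cdot\rangle$; without a perturbation, even smooth gradient flows may fail to converge \cite{PdM}. We also multiply the residual in \eqref{old} by a periodic matrix $P(t)$, which depends on finitely many parameters and may be arbitrarily close to the identity. The system remains deterministic, and its equilibria and its Lyapunov function do not depend on $P$.

In Sections \ref{sec2} and \ref{sec3} we show that, for almost every $a$, bounded trajectories converge exponentially. This part combines known ideas: the merit function of \cite{OM}, and the use of Rademacher's theorem and the area formula for genericity, as in \cite{Fu,DL}. The main step is in Section \ref{sec4}: for almost every $a$ and $P$, the flow is continuously differentiable on the whole space, equilibria included (Theorem \ref{smooth}). In Section \ref{sec5} we deduce that, for these $a$ and $P$ and almost every initial value, a bounded trajectory tends to a strong local minimizer (Theorem \ref{main}). For $P=I$ we reach this conclusion only when $n\le 2$ (Theorem \ref{plane}).

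That a forcing term can regularize a differential equation is known for Brownian paths \cite{Davie,FGP} and for other irregular paths \cite{CG,GG}. From these works we take the idea of estimating the integral of a rough function along all trajectories at once. Here the forcing is analytic and ranges over a finite-dimensional set. The role of independent increments is played by Hermite interpolation, combined with the velocity averaging estimate of \cite{GLPS}. In contrast to smoothing by dither in control theory \cite{ZS}, no high-frequency limit is taken.

We now fix notation and collect three tools. The Euclidean norm and the operator norm are both written $\|\cdot\|$. The closed ball is $B(z,R)$, and $\meas$ is Lebesgue measure, to which ``null'' and ``almost every'' refer. The letters $c,C$ denote positive constants that may change from line to line. For $a\in\R^n$ put
$$f_a=\phi+\psi-\langle a,\cdot\rangle.$$

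\begin{definition}
A point $\ol x$ is \emph{critical} for $f_a$ if $a\in\partial\phi(\ol x)+\nabla\psi(\ol x)$. A critical point is a \emph{strong local minimizer} if
$$\liminf_{u\to\ol x,\ u\neq\ol x}\frac{f_a(u)-f_a(\ol x)}{\|u-\ol x\|^2}$$
is positive, and a \emph{strict saddle} if this quantity is negative.
\end{definition}

\begin{lemma}[Rademacher's theorem and the area formula, see \cite{EG}]\label{sard}
A Lipschitz map $F:\R^n\to\R^n$ is differentiable almost everywhere and sends null sets to null sets. The image of the set where $DF$ exists and is singular is null.
\end{lemma}

\begin{lemma}[Stable manifold theorem, see {\cite[Chapter 2]{PdM}}]\label{stable}
Let $\ol z$ be a fixed point of a $C^1$ diffeomorphism $\Phi$ of $\R^n$. Suppose that $D\Phi(\ol z)$ has no eigenvalue of modulus one and that its stable subspace has dimension $d$. Then $\{z:\Phi^k(z)\to\ol z\}$ is a countable union of $C^1$ submanifolds of dimension $d$.
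\end{lemma}

\begin{lemma}\label{var}
Let $G:\R^n\to\R^n$ be Lipschitz, let $P$ be a bounded continuous matrix function, and let $\Phi_t:z(0)\mapsto z(t)$ be the flow of $\dot z=-P(t)G(z)$. Each $\Phi_t$ is a bi-Lipschitz bijection. If $G$ is differentiable at $\Phi_t(z_0)$ for almost every $t\in[0,2\pi]$, then
$$\Phi_t(z_0+h)=\Phi_t(z_0)+M(t)h+o(\|h\|)$$
uniformly on $[0,2\pi]$, where $\dot M=-P(t)DG(\Phi_t(z_0))M$ and $M(0)=I$.
\end{lemma}

\begin{proof}
The first assertion is Gronwall's inequality, applied forward and backward in time. The function $\rho(t)=\Phi_t(z_0+h)-\Phi_t(z_0)-M(t)h$ vanishes at $0$ and satisfies $\|\dot\rho\|\le C\|\rho\|+e(t,h)\|h\|$. Here $e$ is bounded, and $e(t,h)\to0$ as $h\to0$ for almost every $t$. We conclude by dominated convergence and Gronwall's inequality.
\end{proof}

\section{Asymptotic analysis}\label{sec2}

From now on $\phi:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $\psi:\R^n\to\R$ has an $L$-Lipschitz gradient, and $\lambda>0$. Set
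$$N=3n+2,\qquad \gamma=\frac{\lambda}{(\lambda+L)^2},\qquad \delta=\frac{\lambda\gamma}{16}\le\frac1{16}.$$
The set $\cP$ of \emph{gains} consists of the functions
$$P(t)=I+\sum_{j=1}^N(A_j\cos jt+B_j\sin jt)\quad\mbox{with}\quad \max_t\|P(t)-I\|<\delta,$$
where $A_j,B_j$ are symmetric $n\times n$ matrices. Through the coefficients we identify $\cP$ with a bounded open subset of $\R^{Nn(n+1)}$. For $a\in\R^n$ and $P\in\cP$ the object of study is
\begin{equation}\label{syst}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+P(t)\big(v(t)+\nabla\psi(x(t))-a\big)=0\\
x(0)=x_0,\ v(0)=v_0\in\partial\phi(x_0).
\end{array}\right.\end{equation}

\begin{definition}
A \emph{strong global solution} of \eqref{syst} is a pair of locally absolutely continuous functions $x,v:[0,+\infty)\to\R^n$ with the given initial values, for which the inclusion holds everywhere and the equation holds almost everywhere.
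\end{definition}

As in \cite{AS}, we parametrize the graph of $\partial\phi$ by $z=\lambda x+v$. By Minty's theorem this is a bijection onto $\R^n$, with inverse
$$x=X(z):=(\lambda I+\partial\phi)^{-1}(z),\qquad v=V(z):=z-\lambda X(z).$$
Write $\Delta$ for the increment of a quantity between two values of $z$. From $\langle\Delta X,\Delta V\rangle\ge0$ we get
\begin{equation}\label{minty}
\langle\Delta z,\Delta X\rangle\ge\lambda\|\Delta X\|^2,\qquad \lambda\|\Delta X\|\le\|\Delta z\|,\qquad\|\Delta V\|\le\|\Delta z\|.
\end{equation}
Hence the normal map $F=V+\nabla\psi\circ X$ is Lipschitz with constant $K=1+L/\lambda$, and \eqref{syst} is equivalent to
\begin{equation}\label{ode}
\dot z(t)=-P(t)\big(F(z(t))-a\big),\qquad z(0)=z_0:=\lambda x_0+v_0.
\end{equation}
In particular, \eqref{syst} has exactly one strong global solution. We write $z(t)=\Phi_t(z_0)$, and we measure sets of initial values in the variable $z_0$. The map $X$ sends the set $F^{-1}(a)$ of equilibria bijectively onto the set of critical points of $f_a$. The inverse is $\ol x\mapsto\lambda\ol x+a-\nabla\psi(\ol x)$.

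Following \cite{OM,QJM}, we use the energy $E$ below, together with an auxiliary map $Y$:
$$E(z)=f_a(X(z))+\frac\gamma2\|F(z)-a\|^2,\qquad Y(z)=X(z)+\gamma(F(z)-a).$$

\begin{lemma}\label{energy}
For every $a\in\R^n$ the following hold:
\begin{enumerate}
\item[(i)] $\langle\Delta z,\Delta Y\rangle\ge\frac\gamma2\|\Delta z\|^2$ and $\|\Delta Y\|\le\frac2\lambda\|\Delta z\|$, so $Y$ is a bi-Lipschitz bijection of $\R^n$;
\item[(ii)] $E$ is locally Lipschitz, and $\frac d{dt}E(z(t))=\langle F(z(t))-a,\frac d{dt}Y(z(t))\rangle$ almost everywhere along any locally Lipschitz curve;
\item[(iii)] $f_a(X(z))\le E(z)\le f_a(Y(z))$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\|\Delta F-\Delta z\|\le(\lambda+L)\|\Delta X\|$, we have
$$\langle\Delta z,\Delta F\rangle\ge\tfrac12\|\Delta z\|^2-\tfrac12(\lambda+L)^2\|\Delta X\|^2.$$
Multiply by $\gamma$ and add the first inequality in \eqref{minty}. The Lipschitz bound follows from $\gamma K\le1/\lambda$. A strongly monotone Lipschitz map is a bi-Lipschitz bijection.

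(ii) By convexity, $\phi(X(z'))-\phi(X(z))$ lies between $\langle V(z),X(z')-X(z)\rangle$ and $\langle V(z'),X(z')-X(z)\rangle$. Thus $\phi\circ X$ is locally Lipschitz, and its derivative along the curve is $\langle V,\frac d{dt}X\rangle$. The other terms of $E$ obey the usual chain rule.

(iii) The first inequality is obvious. With $x=X(z)$ and $r=F(z)-a$, the convexity of $\phi$ and the Lipschitz bound on $\nabla\psi$ give
$$f_a(x+\gamma r)\ge f_a(x)+\gamma\|r\|^2-\tfrac L2\gamma^2\|r\|^2.$$
It remains to use $\gamma L\le1$.
\end{proof}

\begin{lemma}\label{decr}
Let $a\in\R^n$ and $P\in\cP$. Let $(x,v)$ be the strong global solution of \eqref{syst}, and put $z=\lambda x+v$ and $r=F(z)-a$. Then:
\begin{enumerate}
\item[(i)] $\frac d{dt}E(z(t))\le-\frac\gamma4\|\dot z(t)\|^2\le-\frac\gamma{16}\|r(t)\|^2$ for almost every $t\ge0$;
\item[(ii)] if $x$ is bounded, then $z$ is bounded and $r(t)\to0$ as $t\to+\infty$;
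\item[(iii)] if $f_a$ is coercive, then $x$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $r=-\dot z+(I-P)r$, hence $\|r\|\le2\|\dot z\|$. Lemma \ref{energy} gives
$$\frac d{dt}E(z)\le-\frac\gamma2\|\dot z\|^2+\frac{2\delta}\lambda\|r\|\|\dot z\|\le-\frac\gamma4\|\dot z\|^2.$$

(ii) The function $f_a$ is bounded from below on bounded sets. By (i), $r$ is therefore bounded and square integrable. It follows that $v$, $z$ and $\dot z$ are bounded. So $r$ is also Lipschitz, and it tends to zero.

(iii) This follows from $f_a(x(t))\le E(z_0)$.
\end{proof}

\section{Convergence and convergence rates when the linear perturbation is regular}\label{sec3}

Fix a smooth probability density $\varrho$ supported in $B(0,1)$. For integers $j\ge0$ put
$$\varrho_j=2^{jn}\varrho(2^j\,\cdot),\qquad F_j=\varrho_j*F,\qquad g_j=F_{j+1}-F_j.$$
Since $F$ is Lipschitz,
\begin{equation}\label{gj}
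\|DF_j\|\le K,\qquad\|g_j\|\le C2^{-j},\qquad\|Dg_j\|\le C,\qquad\|D^2g_j\|\le C2^j.
\end{equation}
Moreover, for every affine map $\alpha$ with linear part $A$,
\begin{equation}\label{aff}
\|DF_j(z)-A\|\le C2^j\sup_{B(z,2^{-j})}\|F-\alpha\|.
\end{equation}
In particular, $DF_j\to DF$ at every point where $F$ is differentiable.

\begin{definition}
A vector $a\in\R^n$ is \emph{regular} if, at every $\ol z\in F^{-1}(a)$, the maps $X$ and $F$ are differentiable, $DF(\ol z)$ is invertible, and
\begin{equation}\label{square}
\sum_{k,m\ge0}\frac{2^{kn}}{(m+1)^2}\int_{B(\ol z,R2^{-k})}\|Dg_{k+m}\|^2<+\infty\quad\mbox{for every }R>0.
\end{equation}
\end{definition}

Condition \eqref{square} is a square function bound of the kind introduced by Dorronsoro \cite{Dor}. It is first needed in Section \ref{sec4}.

\begin{lemma}\label{generic}
Almost every $a\in\R^n$ is regular.
\end{lemma}

\begin{proof}
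By Lemma \ref{sard} it is enough to show that, for each integer $R\geq1$, the sum in \eqref{square} is finite for almost every $\ol z$. Its integral over $\ol z\in B(0,\rho)$ is at most
$$C\sum_{j\ge0}\int_{B(0,\rho+R)}\|Dg_j\|^2.$$
On $B(0,\rho+R)$ we have $Dg_j=(\varrho_{j+1}-\varrho_j)*H$, where $H\in L^2$ equals $DF$ on $B(0,\rho+R+1)$ and zero elsewhere. The Fourier transform of $\varrho_{j+1}-\varrho_j$ at $\omega\ne0$ is bounded by $C\min\{2^{-j}\|\omega\|,2^j/\|\omega\|\}$. The squares of these bounds have a sum over $j$ that is bounded uniformly in $\omega$. Plancherel's theorem finishes the proof.
\end{proof}

\begin{lemma}\label{hyp}
Let $a$ be regular and $P\in\cP$. Let $\ol z\in F^{-1}(a)$ and $\ol x=X(\ol z)$. Then:
\begin{enumerate}
\item[(i)] $\|F(z)-a\|\ge c\|z-\ol z\|$ near $\ol z$, so equilibria and critical points are isolated;
\item[(ii)] $E(\ol z+h)=E(\ol z)+q(h)+o(\|h\|^2)$ for a quadratic form $q$;
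\item[(iii)] $M=D\Phi_{2\pi}(\ol z)$ exists and has no eigenvalue of modulus one, and $q$ is positive definite on its stable subspace and negative definite on its unstable subspace;
\item[(iv)] $\ol x$ is a strong local minimizer of $f_a$ if the unstable subspace is $\{0\}$, and a strict saddle otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A=DF(\ol z)$. Its invertibility gives (i).

(ii) Apply Lemma \ref{energy}(ii) to a segment and integrate by parts:
$$E(\ol z+h)-E(\ol z)=\int_0^1\Big\langle sAh,\frac d{ds}Y(\ol z+sh)\Big\rangle ds+o(\|h\|^2)=\frac12\langle Ah,DY(\ol z)h\rangle+o(\|h\|^2).$$

(iii) Lemma \ref{var} applies to the constant solution $\ol z$ and yields matrices $M(t)$ with $M=M(2\pi)$. Integrate Lemma \ref{decr}(i) over one period along the solution starting at $\ol z+\varepsilon h$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we get
\begin{equation}\label{stein}
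q(Mh)-q(h)\le-\frac\gamma{16}\int_0^{2\pi}\|AM(t)h\|^2dt\le-c\|h\|^2.
\end{equation}
An eigenvector $h_1+ih_2$ with eigenvalue of modulus one would satisfy $q(Mh_1)+q(Mh_2)=q(h_1)+q(h_2)$, which contradicts \eqref{stein}. For $k\ge1$, \eqref{stein} also gives
$$q(M^kh)+c\|h\|^2\le q(h)\le q(M^{-k}h)-c\|M^{-1}h\|^2.$$
Let $k\to+\infty$, using the left inequality on the stable subspace and the right one on the unstable subspace.

(iv) Note that $Y(\ol z)=\ol x$ and $E(\ol z)=f_a(\ol x)$. If $q$ is positive definite, then Lemma \ref{energy} gives
$$f_a(u)\ge E(Y^{-1}(u))\ge f_a(\ol x)+c\|u-\ol x\|^2$$
near $\ol x$. If $q(h)<0$ for some $h$, then for small $s>0$ the point $u=X(\ol z+sh)$ satisfies $\|u-\ol x\|\le Cs$ and $f_a(u)\le E(\ol z+sh)\le f_a(\ol x)-cs^2$.
\end{proof}

\begin{theorem}\label{conv}
Let $a$ be regular and let $P\in\cP$ be arbitrary, for instance $P=I$. Let $(x,v)$ be a strong global solution of \eqref{syst} with $x$ bounded. Then there are a critical point $\ol x$ of $f_a$ and constants $C,\mu>0$ such that, with $\ol v=a-\nabla\psi(\ol x)$,
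$$\|x(t)-\ol x\|+\|v(t)-\ol v\|\le\int_t^{+\infty}\big(\|\dot x(s)\|+\|\dot v(s)\|\big)ds\le Ce^{-\mu t}\quad\forall t\ge0.$$
The point $\ol x$ is a strong local minimizer or a strict saddle.
\end{theorem}

\begin{proof}
By Lemma \ref{decr}(ii), the cluster points of $z$ form a nonempty connected subset of $F^{-1}(a)$. This set is discrete, so $z(t)$ tends to an equilibrium $\ol z$.

Put $e(t)=E(z(t))-E(\ol z)\ge0$. Lemma \ref{hyp}(i) and (ii) give $e(t)\le C\|r(t)\|^2$ for large $t$. Hence Lemma \ref{decr}(i) yields $\dot e\le-2\mu e$ for some $\mu>0$ and almost all large $t$. The same lemma gives
$$\int_t^{t+1}\|\dot z(s)\|ds\le\big(4e(t)/\gamma\big)^{1/2}\le Ce^{-\mu t}.$$
Sum over consecutive unit intervals and use \eqref{minty}. The last assertion is Lemma \ref{hyp}(iv).
\end{proof}

\section{Differentiability of the flow for almost every gain}\label{sec4}

To differentiate the flow we must integrate $DF$, which is only bounded and measurable, along every trajectory. The next lemma shows that, for most gains, oscillations of $DF$ at a small scale $w$ cancel along all trajectories simultaneously.

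\begin{lemma}\label{key}
There is $\sigma>0$, depending only on $n$, such that for every $R\ge1$ there are $C,R'>0$, depending only on $n$ and $R$, with the following property. Let $G:\R^n\to\R^n$ be $R$-Lipschitz and put
$$S_R=\{y\in B(0,R):R^{-1}\le\|G(y)\|\le R\}.$$
Let $0<w\le1$, and let $g\in C^2(\R^n;\R^n)$ satisfy $\|g\|\le Rw$, $\|Dg\|\le R$ and $\|D^2g\|\le R/w$. Then, for all $P\in\cP$ outside a set of measure at most
$$Cw^\sigma\int_{B(0,R')}\|Dg\|^2,$$
every solution of $\dot z=-P(t)G(z)$ with $z(0)\in S_R$ satisfies
$$\Big\|\int_0^tDg(z(s))ds\Big\|\le Cw^\sigma\quad\forall t\in[0,2\pi].$$
\end{lemma}

\begin{proof}
All constants depend only on $n$ and $R$. We use the parameters
$$\tau=w^{2/3},\qquad\eta=w^\sigma,\qquad\ell=\eta^{2N^2+1},$$
where $\sigma\in(0,1/3]$ is fixed in Step 5. We may assume that $\eta$ is small, since otherwise the conclusion holds for all $P$ after enlarging $C$.

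Along a solution we have $\|\frac d{dt}G(z)\|\le2R\|G(z)\|$. Hence solutions starting in $S_R$ stay in some $S_{R_1}$ up to time $2\pi+1$. Likewise, there is $R_2$ such that any solution lying in $S_{R_1}$ at a time $t_0$ has $z(t),\dot z(t)\in B:=B(0,R_2)$ on $[t_0,t_0+1]$. On that interval $\dot z$ is $C$-Lipschitz. Put $R'=2R_2$.

\medskip\noindent\emph{Step 1: averages over short segments.} Define
$$T(y,\xi)=\frac1\tau\int_0^\tau Dg(y+s\xi)ds,\qquad\cB=\{(y,\xi)\in B\times B:\|T(y,\xi)\|>\eta\}.$$
The function $T$ is bounded by $R$ and is $(C/w)$-Lipschitz. We claim that
\begin{equation}\label{bad}
\meas\cB\le C\eta^{-2}\min\Big\{w^{1/3},\int_{B(0,R')}\|Dg\|^2\Big\}.
\end{equation}
By Chebyshev's inequality it suffices to estimate $\int_{B\times B}\|T\|^2$. The second bound follows from Jensen's inequality.

For the first bound, let $u$ be the product of $g$ with a fixed smooth cutoff equal to one on $B(0,R')$. Then $\|u\|_{L^2}\le Cw$ and $\|Du\|_{L^2}\le C$. For fixed $\xi$, averaging over the segment is a Fourier multiplier of modulus at most $\min\{1,2/(\tau|\langle\omega,\xi\rangle|)\}$. The integral of the square of this bound over $\xi\in B$ is at most $C/(\tau\|\omega\|)$. Therefore
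$$\int_{B\times B}\|T\|^2\le\frac C\tau\int_{\R^n}\|\omega\|\,\|\hat u(\omega)\|^2d\omega\le\frac C\tau\|u\|_{L^2}\|Du\|_{L^2}\le Cw^{1/3}.$$

\medskip\noindent\emph{Step 2: interpolation.} Fix an interval $J=[t_0,t_0+\ell]$. Call $(t_1,\dots,t_N)\in J^N$ \emph{separated} if $|t_i-t_j|\ge\eta\ell/(4N)$ for $0\le i<j\le N$. For such a tuple and a $C^1$ curve $b$, put
$$[b]=\max_{1\le j\le N}\big(\ell^{-1}\|b(t_j)\|+\|\dot b(t_j)\|\big).$$
We claim that every $\R^n$-valued trigonometric polynomial $b$ of degree at most $N$ with $b(t_0)=0$ satisfies
\begin{equation}\label{interp}
\ell\max_J\|\dot b\|\le C\eta\,[b],\qquad\max_\R\|\dot b\|\le C\ell^{-2N}[b].
\end{equation}
Write $e^{iNt}b(t)=\beta(\zeta(t))$, where $\zeta(t)=(e^{it}-e^{it_0})/\ell$ and $\beta$ is a polynomial of degree at most $2N$. The nodes $\zeta_j=\zeta(t_j)$, $0\le j\le N$, lie in the unit disc at mutual distances at least $c\eta$. We have $\beta(\zeta_0)=0$ and
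$$\|\beta(\zeta_j)\|+\|\beta'(\zeta_j)\|\le C\ell\,[b]\quad(1\le j\le N).$$
These $2N+1$ data determine the coefficients of $\beta$ through a confluent Vandermonde matrix. Its entries are bounded, and the modulus of its determinant is
$$\prod_{j\ge1}|\zeta_j-\zeta_0|^2\prod_{1\le i<j}|\zeta_j-\zeta_i|^4\ge c\eta^{2N^2}.$$
By Cramer's rule the coefficients of $\beta$ are at most $C\eta^{-2N^2}\ell\,[b]=C\eta\,[b]$. Finally, $\|\dot b\|\le N\|\beta(\zeta)\|+\ell^{-1}\|\beta'(\zeta)\|$, with $|\zeta|\le1$ on $J$ and $|\zeta|\le2/\ell$ on $\R$. This proves \eqref{interp}.

\medskip\noindent\emph{Step 3: positions and velocities at $N$ times.} Fix $J$, a separated tuple and a point $y\in S_{R_1}$. Let $z_P$ be the solution with $z_P(t_0)=y$, and put
$$\Gamma(P)=\big(z_P(t_j),\dot z_P(t_j)\big)_{1\le j\le N}\in\R^{2nN}.$$
We claim that
\begin{equation}\label{joint}
\meas\{P\in\cP:\Gamma(P)\in\cB^N\}\le C\ell^{-2nN(2N+1)}(\meas\cB)^N.
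\end{equation}
With $d=G(y)/\|G(y)\|^2$, define for $p\in\R^n$ the symmetric matrix
$$\Lambda(p)=pd^\top+dp^\top-\langle p,G(y)\rangle dd^\top.$$
Then $\Lambda(p)G(y)=p$ and $\|\Lambda(p)\|\le C\|p\|$. The functions $t\mapsto\Lambda(\dot b(t))$, with $b$ as in Step 2, form a subspace $\mathcal W$ of dimension $2nN$ of the coefficient space.

Take $P,P'\in\cP$ with $P'-P=\Lambda(\dot b)$, and let $h=z_{P'}-z_P$. Then $h(t_0)=0$ and
$$\dot h+\dot b=-\Lambda(\dot b)\big(G(z_{P'})-G(y)\big)-P\big(G(z_{P'})-G(z_P)\big).$$
On $J$ the right-hand side has norm at most $C\ell\|\dot b\|+C\|h\|$. Gronwall's inequality gives $\|h\|\le C\ell\max_J\|\dot b\|$ there. By \eqref{interp} it follows that $\|\dot h+\dot b\|\le C\eta\,[b]$ on $J$, and after integration $[h+b]\le C\eta\,[b]$. Since $\eta$ is small, $[b]\le2[h]$. The second inequality in \eqref{interp} now yields
$$\max_t\|P'(t)-P(t)\|\le C\ell^{-2N}[h]\le C\ell^{-2N-1}\|\Gamma(P')-\Gamma(P)\|.$$
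Thus, on each slice of $\cP$ parallel to $\mathcal W$, the map $\Gamma$ is injective and its inverse is $C\ell^{-2N-1}$-Lipschitz. The slice and the target both have dimension $2nN$, so \eqref{joint} holds on each slice. As $\cP$ is bounded, Fubini's theorem gives \eqref{joint}.

\medskip\noindent\emph{Step 4: time spent in $\cB$.} Call $P$ \emph{exceptional for $(J,y)$} if the set
$$\{t\in J:(z_P(t),\dot z_P(t))\in\cB\}$$
has measure greater than $\eta\ell$. In that case choose $t_1,\dots,t_N$ in this set one after another. The requirement of separation removes a set of measure at most $\eta\ell/2$ at each choice. Hence $\Gamma(P)\in\cB^N$ for a set of separated tuples of measure at least $(\eta\ell/2)^N$. Integrating \eqref{joint} over all separated tuples in $J^N$, we obtain
\begin{equation}\label{exc}
\meas\{P\mbox{ exceptional for }(J,y)\}\le C\eta^{-N}\ell^{-2nN(2N+1)}(\meas\cB)^N.
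\end{equation}

\medskip\noindent\emph{Step 5: all trajectories.} Cover $[0,2\pi]$ by at most $C/\ell$ consecutive intervals $J$ of length $\ell$. Choose a $w\eta$-dense subset of $S_{R_1}$ with at most $C(w\eta)^{-n}$ points $y$. Discard every $P$ that is exceptional for one of these pairs $(J,y)$. In \eqref{exc}, estimate $N-1$ factors $\meas\cB$ by the first bound in \eqref{bad}, and the last factor by the second bound. Since $N=3n+2$, the discarded set has measure at most
$$C\eta^{-\kappa}w^{-n}w^{(N-1)/3}\int_{B(0,R')}\|Dg\|^2=C\eta^{-\kappa}w^{1/3}\int_{B(0,R')}\|Dg\|^2,$$
where $\kappa=n+3N+(2N^2+1)\big(1+2nN(2N+1)\big)$. We take $\sigma=1/(3\kappa+3)$, so that $\eta^{-\kappa}w^{1/3}=w^\sigma$.

Let $P$ be a remaining gain and $z$ a solution with $z(0)\in S_R$. On each interval $J$, compare $z$ with the solution $z_P$ issued from a chosen point $y$ within $w\eta$ of $z(t_0)$. The positions and velocities of the two solutions differ by at most $Cw\eta$, so the corresponding values of $T$ differ by at most $C\eta$. Since $P$ is not exceptional, $\int_J\|T(z_P,\dot z_P)\|\le(1+R)\eta\ell$. Summing over the intervals gives
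$$\int_0^{2\pi}\|T(z(s),\dot z(s))\|ds\le C\eta.$$
On the other hand, $\|z(s+s')-z(s)-s'\dot z(s)\|\le C\tau^2$ for $0\le s'\le\tau$. Also, shifting the time variable by $s'$ changes $\int_0^tDg(z(s))ds$ by at most $2R\tau$. Averaging over $s'$, we find
$$\Big\|\int_0^tDg(z(s))ds-\int_0^tT(z(s),\dot z(s))ds\Big\|\le C\Big(\tau+\frac{\tau^2}w\Big)\le Cw^{1/3}\le C\eta.$$
The last two estimates prove the lemma.
\end{proof}

The lemma requires the vector field to be bounded away from zero. Near an equilibrium we apply it on every dyadic annulus, and \eqref{square} makes the exceptional sets summable.

\begin{theorem}\label{smooth}
Let $a$ be regular. For almost every $P\in\cP$, all the maps $\Phi_t$, $t\ge0$, of the flow of \eqref{ode} are $C^1$ diffeomorphisms of $\R^n$.
\end{theorem}

\begin{proof}
Since $\Phi_{t+2\pi}=\Phi_t\circ\Phi_{2\pi}$, it suffices to treat $t\in[0,2\pi]$. Consider the continuous functions
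$$\cA_j(t,z_0)=\int_0^tDF_j(\Phi_s(z_0))ds.$$
We first show that, for almost every $P$, they converge pointwise to a continuous function $\cA$.

\medskip\noindent I. \emph{Away from the equilibria.} Apply Lemma \ref{key} with $G=F-a$, $g=g_j$, $w=2^{-j}$ and a large integer $R$, as \eqref{gj} allows. The exceptional sets have measure at most $C2^{-\sigma j}$. By the Borel--Cantelli lemma, for almost every $P$ we have $\|\cA_{j+1}-\cA_j\|\le C2^{-\sigma j}$ on $[0,2\pi]\times S_R$ for all large $j$. The interiors of the sets $S_R$ cover $\R^n\setminus F^{-1}(a)$. Hence, for almost every $P$, the limit $\cA$ exists and is continuous for $z_0\notin F^{-1}(a)$.

\medskip\noindent II. \emph{At an equilibrium $\ol z$.} Put $A=DF(\ol z)$. By \eqref{aff}, $\cA_j(t,\ol z)\to tA=:\cA(t,\ol z)$. For $k,m\ge0$ apply Lemma \ref{key} with
$$G(y)=2^k\big(F(\ol z+2^{-k}y)-a\big),\qquad g(y)=2^kg_{k+m}(\ol z+2^{-k}y),\qquad w=2^{-m}.$$
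By \eqref{gj} and Lemma \ref{hyp}(i), there is a single $R$ such that, for all large $k$ and all $m$, the hypotheses hold and $S_R$ contains $\{1\le\|y\|\le2\}$. The exceptional set for $(k,m)$ has measure at most
$$C2^{-\sigma m}\,2^{kn}\int_{B(\ol z,R'2^{-k})}\|Dg_{k+m}\|^2.$$
By \eqref{square} these bounds are summable over $(k,m)$. So almost every $P$ is exceptional for only finitely many pairs.

Fix such a $P$. For all large $k$, all $m\ge0$ and $2^{-k}\le\|z_0-\ol z\|\le2^{1-k}$, summing the estimates of the lemma gives
$$\|\cA(t,z_0)-\cA_{k+m}(t,z_0)\|\le C2^{-\sigma m}.$$
The trajectory of $z_0$ stays within $C2^{-k}$ of $\ol z$ up to time $2\pi$. Hence \eqref{aff} and the differentiability of $F$ at $\ol z$ give
$$\|\cA_{k+m}(t,z_0)-tA\|\le2^m\varepsilon_k,$$
where $\varepsilon_k\to0$ does not depend on $m$, $t$ or $z_0$. Letting first $k$ and then $m$ tend to infinity, we see that $\cA(t,z_0)\to tA$ uniformly in $t$ as $z_0\to\ol z$. There are only countably many equilibria. Thus $\cA$ is continuous on $[0,2\pi]\times\R^n$ for almost every $P$.

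\medskip\noindent III. \emph{The derivative of the flow.} Fix a gain for which $\cA$ exists and is continuous. Since $\cA$ is $K$-Lipschitz in $t$, the linear equation
$$M(t,z_0)=I-\int_0^tP(s)\,\partial_s\cA(s,z_0)\,M(s,z_0)ds$$
has a unique solution, and this solution is invertible. It is also continuous in $z_0$. Indeed, if $z_i\to z_0$, then $\partial_s\cA(\cdot,z_i)\to\partial_s\cA(\cdot,z_0)$ weakly$^*$ in $L^\infty(0,2\pi)$. The functions $M(\cdot,z_i)$ are uniformly bounded and equi-Lipschitz, and each uniform cluster point solves the equation for $z_0$.

The set where $F$ is not differentiable is null, and each $\Phi_s$ is bi-Lipschitz. By Fubini's theorem, for almost every $z_0$ the map $F$ is differentiable at $\Phi_s(z_0)$ for almost every $s$. For such $z_0$, dominated convergence gives $\partial_s\cA(s,z_0)=DF(\Phi_s(z_0))$ almost everywhere, and Lemma \ref{var} gives $D\Phi_t(z_0)=M(t,z_0)$.

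So the distributional derivative of the Lipschitz bijection $\Phi_t$ is the continuous and everywhere invertible function $M(t,\cdot)$. Therefore $\Phi_t$ is a $C^1$ diffeomorphism.
\end{proof}

\begin{remark}
The particular form of $F$ was not used in Lemma \ref{generic}, in Lemma \ref{hyp}(i) or in this section. Hence, for \emph{every} Lipschitz map $F:\R^n\to\R^n$, almost every $a$ and almost every $P\in\cP$, the flow of $\dot z=-P(t)(F(z)-a)$ consists of $C^1$ diffeomorphisms.
\end{remark}

\begin{remark}\label{kink}
For $P=I$ the flow can be nondifferentiable for an open set of vectors $a$. The reason is that a single hypersurface may contain a trajectory for each $a$, as in Bourgain's compression examples for families of curves \cite{Bou}.

Take $\phi=0$ and $\lambda=1$, so that $z=x$ and $F=\nabla\psi$. On $\R^2\times\R^2$ let
$$\psi(s,y)=\tfrac12\|s\|^2-\tfrac12\|y\|^2+\tfrac12\theta(s,y)\max\{\langle s,y\rangle,0\}^2,$$
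where $\theta$ is a smooth cutoff equal to one on $B(0,3)$. Write $\perp$ for rotation by a right angle, and let $a=(\ol s,-\ol y)$ with $\|a\|<1$ and $\ol y\ne\ol s^\perp$. The curve
$$s(t)=\ol s+e^{-t}\ol y^\perp,\qquad y(t)=\ol y-e^t\ol s^\perp$$
lies in $\{\langle s,y\rangle=0\}$ and solves \eqref{ode}. Put $\nu(t)=(y(t),s(t))$, so that $\nu(0)\ne0$. By the argument of Lemma \ref{var}, for small $t$ the one-sided directional derivatives of $\Phi_t$ at the initial point solve
$$\dot h=-\operatorname{diag}(I,-I)h-\max\{\langle\nu,h\rangle,0\}\nu.$$
The solutions with $h(0)=\pm\nu(0)$ have sum $-t\|\nu(0)\|^2\nu(0)+o(t)$. Thus $\Phi_t$ is not differentiable for small $t>0$.
\end{remark}

\section{Convergence to local minimizers}\label{sec5}

We can now state the result for the optimization problem, with all its assumptions.

\begin{theorem}\label{main}
Let $\phi:\R^n\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, let $\psi:\R^n\to\R$ have a Lipschitz gradient, and let $\lambda>0$. Let $a$ be regular, as almost every $a\in\R^n$ is. For almost every $P\in\cP$ there is a set $\Sigma\subseteq\R^n$ with the following properties:
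\begin{enumerate}
\item[(i)] $\Sigma$ is a countable union of $C^1$ submanifolds of dimension at most $n-1$;
\item[(ii)] if $(x,v)$ solves \eqref{syst}, $x$ is bounded and $\lambda x_0+v_0\notin\Sigma$, then $(x,v)$ has finite length and $x(t)$ converges exponentially to a strong local minimizer of $\phi+\psi-\langle a,\cdot\rangle$;
\item[(iii)] if $\phi+\psi-\langle a,\cdot\rangle$ is coercive, then every solution is bounded, and $\R^n\setminus\Sigma$ is open, dense and of full measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $P$ as in Theorem \ref{smooth}. Let $\Sigma$ be the union of the stable sets, under $\Phi_{2\pi}$, of the equilibria that correspond to strict saddles. By Lemma \ref{hyp} there are countably many such equilibria, and each is a hyperbolic fixed point with a nontrivial unstable subspace. Lemma \ref{stable} gives (i), and Theorem \ref{conv} gives (ii).

In the coercive case all solutions are bounded by Lemma \ref{decr}. Then $\R^n\setminus\Sigma$ is the union of the basins of the remaining equilibria. These are hyperbolic sinks, so their basins are open. The union has full measure by (i), and hence it is dense.
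\end{proof}

\begin{remark}\label{cusp}
The conclusion can fail for $P=I$ at a regular $a$. Let $n=2$, $\phi=0$, $\lambda=1$, $a=0$ and
$$\psi(s,y)=\tfrac12s^2-\tfrac12y^2+W(s,y),\qquad W(s,y)=\theta(s/\varepsilon)\,s^4\chi(y/s^2),\qquad W(0,y)=0.$$
Here $\theta,\chi\in C_c^\infty(-2,2)$, with $\theta(u)=1$ and $\chi(u)=2u^2$ for $|u|\le1$.

We have $\partial_yW=O(s^2)$ and $\partial_sW=O(|s|^3)$ uniformly in $\varepsilon$. The Hessian of $W$ is bounded and vanishes outside $\{|y|\le2s^2\}$. Hence $F=\nabla\psi$ is Lipschitz. For small $\varepsilon$ its only zero is the origin, where $DF=\operatorname{diag}(1,-1)$. Since $Dg_j=(\varrho_{j+1}-\varrho_j)*D^2W$, Young's inequality bounds the integral in \eqref{square} by $C2^{-3k}$. So $a=0$ is regular, and the origin is a strict saddle.

In the open cusp $\{0<s<\varepsilon,\ |y|<s^2\}$ the unmodulated system reads $\dot s=-s$, $\dot y=-3y$. The cusp is therefore forward invariant, and all its points converge to the saddle. For almost every gain, in contrast, the stable set of the saddle is a countable union of $C^1$ curves.

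Both here and in Remark \ref{kink}, a positive periodic scalar damping $\lambda(t)$ would only reparametrize time. This is why the gain has to be a matrix.
\end{remark}

The preceding example concerns a single vector $a$. In dimension at most two, such vectors form a null set. The proof uses the comparison principle for rotated vector fields \cite{Duff}.

\begin{theorem}\label{plane}
Let $\phi,\psi,\lambda$ be as in Theorem \ref{main}, let $n\le2$ and let $P=I$. For almost every $(a,z_0)$, if the trajectory $x$ of \eqref{syst} is bounded, then it converges exponentially to a strong local minimizer of $f_a$.
\end{theorem}

\begin{proof}
The pairs with $F(z_0)=a$ form a null set. By Lemma \ref{generic} and Theorem \ref{conv}, it suffices to show that the following pairs also form a null set: those for which $a$ is regular and $z$ is a nonconstant solution tending to an equilibrium $\ol z$ that corresponds to a strict saddle.

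Fix such a pair. Since $E(z(t))\ge E(\ol z)$, the form $q$ of Lemma \ref{hyp} is not negative definite. Hence $n=2$. As $M=e^{-2\pi DF(\ol z)}$, the matrix $DF(\ol z)$ has eigenvalues $\mu_1>0>-\mu_2$, with eigenvectors $e_1,e_2$. Writing $z-\ol z=h_1e_1+h_2e_2$, we have
$$\dot h_1=-\mu_1h_1+o(\|h\|),\qquad\dot h_2=\mu_2h_2+o(\|h\|).$$
For each $\varepsilon>0$, near the origin a nonzero solution cannot leave the cone $\{|h_2|\ge\varepsilon|h_1|\}$, and $|h_2|$ increases in this cone. Consequently $h_2/h_1\to0$. After changing the sign of $e_1$ if necessary, $\dot z/\|\dot z\|\to-e_1/\|e_1\|$. Note also that $DF(\ol z)^{-1}e_2=-e_2/\mu_2$.

Replace $e_1,e_2$ by a nearby rational basis, and denote the coordinates in it by $(s,y)$. By the last two relations, there are an integer $t_*\ge0$ and a ball $U\ni\ol z=(\ol s,\ol y)$ with rational center and radius such that:
\begin{enumerate}
\item[(a)] $\dot s(t)<0$ and $|\dot y(t)|\le|\dot s(t)|$ for all $t\ge t_*$;
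\item[(b)] $y'-\ol y<-|s'-\ol s|$ whenever $z'=(s',y')\in U$ and $F(z')-F(\ol z)$ is a positive multiple of $e_2$.
\end{enumerate}
There are countably many choices of the basis, $U$ and $t_*$, and the map $(a,z_0)\mapsto(a,z(t_*))$ is bi-Lipschitz. So we may fix the basis and $U$. It remains to prove that the following set $\mathcal Z$ is null: the pairs $(a,z_1)$ whose solution satisfies (a) with $t_*=0$ and tends to a point $\ol z\in U$ satisfying (b). The set $\mathcal Z$ is Borel; for (b), note that the points violating it form the projection of a $\sigma$-compact set.

Suppose that $(a,z_1)$ and $(a+\varepsilon e_2,z_1)$ both lie in $\mathcal Z$, with $\varepsilon>0$. Let $(\ol s,\ol y)$ and $(\ol s',\ol y')$ be the limits of the two solutions. By (a), the trajectories are graphs of $1$-Lipschitz $C^1$ functions $y_1(s)$ and $y_2(s)$ with a common right endpoint. At any common point the two velocities have the same negative $s$-component, and the second has the larger $y$-component. So $y_2-y_1$ has a negative derivative at each of its zeros, and it is therefore nonnegative on the common domain. Letting $s$ decrease to $\max\{\ol s,\ol s'\}$, we obtain $\ol y'-\ol y\ge-|\ol s'-\ol s|$. This contradicts (b), because the values of $F$ at the two limits are $a$ and $a+\varepsilon e_2$.

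Thus $\mathcal Z$ meets each line with direction $(e_2,0)$ at most once, and it is null by Fubini's theorem.
\end{proof}

\begin{remark}
We do not know whether Theorem \ref{plane} holds for $n\ge3$. The order argument is confined to the plane, and Remark \ref{kink} shows that Theorem \ref{smooth} does not hold for $P=I$ in general. We have not tried to minimize the degree $3n+2$.
\end{remark}

\end{document}
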